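# A ONE-IDENTITY PROOF OF THE MINIMIZATION FORMULA FOR CONDITIONAL VALUE-AT-RISK

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Uryasev and Rockafellar which obtains Conditional Value-at-Risk (CVaR) and Value-at-Risk (VaR) from a single minimization. The confidence level lies strictly between 0 and 1, and the loss has a continuous distribution function and an integrable positive part. The difference between the performance function at a threshold and the scaled CVaR is written as the integral of a positive function over the losses between that threshold and VaR. This identity gives both the minimum value and the whole set of minimum points. No derivatives, convexity, interchange of integrals, or quantile transformation are used. The same argument covers distributions with atoms, under the usual definition of CVaR for that case. The theorems are known and the sign argument is classical. The contribution is the reduction of the entire proof to one subtraction.

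## 1 Introduction

This paper gives a simplified proof of the main result of Uryasev and Rockafellar [11, Theorems 3.1 and 3.2], published in revised form in [9]. Let $0<\beta<1$, and let $L$ be a loss with a continuous distribution function and $\mathbb{E}L^+<\infty$. The result says that the function

$$\alpha\mapsto(1-\beta)\alpha+\mathbb{E}(L-\alpha)^+$$

has minimum value $1-\beta$ times the $\beta$-CVaR, that its minimum points are exactly the solutions of $\mathbb{P}(L\le\alpha)=\beta$, and that the least of them is the $\beta$-VaR.

The usual proofs have two stages: they locate the minimum, and then they calculate its value. In [9, 11] the first stage rests on convexity and on differentiation of an expectation. One-sided derivatives take over this role for general distributions [10, 12]. Acerbi and Tasche [1] quote the characterization of quantiles as minimizers of an asymmetric absolute loss. Derivatives can be avoided by first expressing $\mathbb{E}(L-\alpha)^+$ as an integral of the survival function and comparing areas [4, 5]. The formula can also be derived from conjugate duality [8]. A further direct proof is reported in [6]; I have seen only its abstract and make no comparison with it.

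The closest argument, and the shortest I know for the minimum value, is that of Ang, Sun, and Yao [2, Section 3.4]. They bound the function from below by a weighted mean of the loss. A second calculation shows that, with weights on the tail, the bound is attained at VaR. They do not determine the set of minimum points, which is the content of Theorem 3.1 in [11].

The proof below evaluates the slack in that bound. The bound, its attainment, and the exclusion of all other minimum points are then read from one line. The device of comparing integrals over two events, when the integrand has a known sign where the events differ, is due to Neyman and Pearson [7]. It is applied to CVaR in [1, Proposition 5.1], with the threshold held at the quantile and the event varied. Here the event is held fixed and the threshold is varied. The resulting identity is a relative of the classical one showing that a median minimizes the mean absolute deviation [3, Chapter 15]. None of the cited results is assumed in the proofs.

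## 2 Approach

Let $f(\mathbf{x},\mathbf{y})$ be the loss produced by a decision $\mathbf{x}\in X\subset\mathbb{R}^n$ and a random vector $\mathbf{y}\in\mathbb{R}^m$. The distribution of $\mathbf{y}$ may depend on $\mathbf{x}$ and need not have a density. For a given $\mathbf{x}$, write $L=f(\mathbf{x},\mathbf{y})$. We put $b^+=\max\{0,b\}$ and denote by $\mathbb{E}[Z;C]$ the integral of $Z$ over the event $C$. Fix $0<\beta<1$. The objects studied in [11] are

$$\Psi(\mathbf{x},\alpha)=\mathbb{P}(L\le\alpha),\qquad A(\mathbf{x},\beta)=\{\alpha:\Psi(\mathbf{x},\alpha)=\beta\},\tag{1}$$

$$q=\alpha(\mathbf{x},\beta)=\min\{\alpha:\Psi(\mathbf{x},\alpha)\ge\beta\},\tag{2}$$

$$\Phi(\mathbf{x})=\mathbb{E}[L;\,L\ge q],\tag{3}$$

$$F(\mathbf{x},\alpha)=(1-\beta)\alpha+\mathbb{E}[L-\alpha;\,L\ge\alpha].\tag{4}$$

The number $q$ is the $\beta$-VaR. When $\Psi(\mathbf{x},\cdot)$ is continuous, $\Phi(\mathbf{x})/(1-\beta)$ is the $\beta$-CVaR.

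We assume that $\mathbb{E}L^+<\infty$, so that the integrals in (3) and (4) are finite. This assumption is equivalent to finiteness of $F$. It is therefore contained in the hypothesis of [11] that $F$ is differentiable in $\alpha$.

The idea is to regard the term $(1-\beta)\alpha$ in (4) as the integral of the constant $\alpha$ over the tail $\{L\ge q\}$. Then $F-\Phi$ is the difference of two integrals of the *same* function $L-\alpha$ over two *nested* events, and their common part cancels.

## 3 Key Formal Results

This section first proves the theorem under the continuity assumption of [11], and then removes that assumption.

**Theorem 3.1** *Let $0<\beta<1$ and $\mathbf{x}\in X$. Suppose that $\mathbb{E}L^+<\infty$ and that $\Psi(\mathbf{x},\cdot)$ is continuous. Then $\alpha(\mathbf{x},\beta)$ is the least element of $A(\mathbf{x},\beta)$, and for every $\alpha\in\mathbb{R}$*

$$F(\mathbf{x},\alpha)\ge\Phi(\mathbf{x}),\quad\text{with equality if and only if }\alpha\in A(\mathbf{x},\beta).\tag{5}$$

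In particular, $A(\mathbf{x},\beta)$ is the set of minimum points of $F(\mathbf{x},\cdot)$, and the minimum value is $\Phi(\mathbf{x})$. The theorem thus contains all the conclusions (11), (12), and (13) of [11]. If its hypotheses hold for every $\mathbf{x}\in X$, then

$$\inf_{\mathbf{x}\in X,\ \alpha\in\mathbb{R}}F(\mathbf{x},\alpha)=\inf_{\mathbf{x}\in X}\Phi(\mathbf{x}),$$

and $(\mathbf{x}^*,\alpha^*)$ minimizes $F$ exactly when $\mathbf{x}^*$ minimizes $\Phi$ and $\alpha^*\in A(\mathbf{x}^*,\beta)$.

**Proof of Theorem 3.1.** By continuity and the minimality in (2), $\Psi(\mathbf{x},q)=\beta$, and $q$ is the least element of $A(\mathbf{x},\beta)$. Continuity also means that $L$ takes each single value with probability zero. Hence the tail $\{L\ge q\}$ has probability $1-\beta$, and the event

$$B=\{\min(\alpha,q)\le L<\max(\alpha,q)\}$$

has probability $|\Psi(\mathbf{x},\alpha)-\beta|$. Subtracting (3) from (4) gives

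$$\boxed{\,F(\mathbf{x},\alpha)-\Phi(\mathbf{x})=\mathbb{E}[L-\alpha;\,L\ge\alpha]-\mathbb{E}[L-\alpha;\,L\ge q]=\mathbb{E}\big[\,|L-\alpha|;\,B\,\big].}\tag{6}$$

For the last equality, note that only the integral over $B$ survives the subtraction. It has a plus sign if $\alpha\le q$, and then $L\ge\alpha$ on $B$. It has a minus sign if $\alpha>q$, and then $L<\alpha$ on $B$.

Since $|L-\alpha|>0$ almost surely, the right side of (6) is nonnegative, and it vanishes exactly when $\mathbb{P}(B)=0$, that is, when $\Psi(\mathbf{x},\alpha)=\beta$. $\diamond$

The result of [11] is now fully proved. We turn to its extension to arbitrary distributions [10, Theorem 10]. When $L$ has an atom at $q$, the tail should include only as much of this atom as brings its probability to $1-\beta$. Accordingly, the $\beta$-CVaR is defined [1, 10] as $\hat\Phi(\mathbf{x})/(1-\beta)$, where

$$\hat\Phi(\mathbf{x})=\mathbb{E}[L;\,L>q]+(\Psi(\mathbf{x},q)-\beta)\,q.\tag{7}$$

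In the continuous case, (7) agrees with (3).

**Theorem 3.2** *Let $0<\beta<1$ and $\mathbf{x}\in X$, and suppose that $\mathbb{E}L^+<\infty$. Then $F(\mathbf{x},\alpha)\ge\hat\Phi(\mathbf{x})$ for every $\alpha\in\mathbb{R}$, with equality if and only if*

$$\mathbb{P}(L>\alpha)\le1-\beta\le\mathbb{P}(L\ge\alpha).\tag{8}$$

*The least solution of (8) is $\alpha(\mathbf{x},\beta)$.*

**Proof of Theorem 3.2.** By (2), $\Psi(\mathbf{x},q)\ge\beta$ and $\Psi(\mathbf{x},t)<\beta$ for all $t<q$. Thus $q$ satisfies (8) and no smaller number does. Choose $\theta\in[0,1]$ such that

$$\mathbb{P}(L>q)+\theta\,\mathbb{P}(L=q)=1-\beta.$$

As in a randomized test, toss an independent coin which shows heads with probability $\theta$, and put $T=\{L>q\}\cup\{L=q\text{ and heads}\}$. Then $\mathbb{P}(T)=1-\beta$ and $\mathbb{E}[L;T]=\hat\Phi(\mathbf{x})$. The same subtraction as before gives

$$F(\mathbf{x},\alpha)-\hat\Phi(\mathbf{x})=\mathbb{E}[L-\alpha;\,L\ge\alpha]-\mathbb{E}[L-\alpha;\,T]=\mathbb{E}\big[\,|L-\alpha|;\,B\,\big],\tag{9}$$

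where now

$$B=\big(\{L>\alpha\}\setminus T\big)\cup\big(T\setminus\{L\ge\alpha\}\big).$$

The integrand is positive on $B$. So (9) is nonnegative, and it vanishes exactly when both parts of $B$ have probability zero.

Because $\{L>q\}\subset T\subset\{L\ge q\}$, each of the events $\{L>\alpha\}$ and $\{L\ge\alpha\}$ either contains $T$ or is contained in it. For events $C$ and $D$ nested in either order, $\mathbb{P}(C\setminus D)=0$ is equivalent to $\mathbb{P}(C)\le\mathbb{P}(D)$. Applied to the two parts of $B$, this gives the two inequalities in (8). $\diamond$

## 4 Application Examples

### 4.1 Normally Distributed Loss

This example checks (6) in the setting of the portfolio problem of [11]. Let $L$ be normal with mean $\mu$ and standard deviation $\sigma>0$. Denote the standard normal density and distribution function by $\varphi$ and $N$. Write $\alpha=\mu+\sigma a$ and $q=\mu+\sigma z$, where $N(z)=\beta$. Direct integration gives

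$$\Phi=(1-\beta)\mu+\sigma\varphi(z),\qquad F=(1-\beta)(\mu+\sigma a)+\sigma\big[\varphi(a)-a(1-N(a))\big].$$

For either order of $a$ and $z$, the right side of (6) equals

$$\sigma\int_z^a(a-t)\varphi(t)\,dt=\sigma\big[a(N(a)-\beta)+\varphi(a)-\varphi(z)\big],$$

which is indeed $F-\Phi$.

### 4.2 Finite Set of Scenarios

The linear programs in [11] use finitely many scenarios, so they fall under Theorem 3.2. Suppose that the losses $1,2,3,4,5$ are equally likely and $\beta=0.7$. Then $q=4$. The tail $T$ consists of scenario 5 and half of scenario 4, so $\hat\Phi=1.4$.

At the threshold $\alpha=2$ we have $F=1.8$. The event $B$ consists of scenario 3 and the other half of scenario 4, and (9) reads

$$1.8-1.4=0.2\cdot|3-2|+0.1\cdot|4-2|.$$

In general, each scenario which the threshold puts on the wrong side of the tail contributes its probability times its distance from the threshold.

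## 5 Concluding Remarks

The paper derived the theorem of [11] from the single identity (6). The table compares the steps of this proof with those of the short earlier arguments.

| Argument | Preparation | Minimum points | Minimum value |
|---|---|---|---|
| Derivatives [9, 10, 11] | Convexity; differentiation of an expectation | First-order condition | Separate calculation |
| Areas [4, 5] | $\mathbb{E}(L-\alpha)^+=\int_\alpha^\infty\mathbb{P}(L>t)\,dt$ | Comparison of areas on each side of VaR | Separate calculation |
| Weighted means [2] | Choice of tail weights | VaR is one; the set is not determined | Lower bound, then attainment |
| Theorem 3.1 | Probabilities of the tail and of $B$ | Identity (6) | The same identity |

The earlier proofs are already short, so the saving is modest in length. Against the first two, it consists in dropping both the analytic preparation and the second stage. Against the third, one calculation replaces two and also gives the full set of minimum points. Beyond linearity, the only property of the integral used is that an almost surely positive function has a positive integral over every event of positive probability.

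## References

[1] Acerbi, C. and D. Tasche (2002): On the Coherence of Expected Shortfall. *Journal of Banking & Finance*, 26(7), 1487–1503.

[2] Ang, M., Sun, J., and Q. Yao (2018): On the Dual Representation of Coherent Risk Measures. *Annals of Operations Research*, 262, 29–46. arXiv:1502.06155.

[3] Cramér, H. (1946): *Mathematical Methods of Statistics.* Princeton University Press.

[4] Dhaene, J., Laeven, R.J.A., Vanduffel, S., Darkiewicz, G., and M.J. Goovaerts (2008): Can a Coherent Risk Measure Be Too Subadditive? *Journal of Risk and Insurance*, 75(2), 365–386.

[5] Embrechts, P. and R. Wang (2015): Seven Proofs for the Subadditivity of Expected Shortfall. *Dependence Modeling*, 3(1), 126–140.

[6] Howlett, P. and J. Piantadosi (2007): A Note on Conditional Value at Risk (CVaR). *Optimization*, 56(5), 629–632.

[7] Neyman, J. and E.S. Pearson (1933): On the Problem of the Most Efficient Tests of Statistical Hypotheses. *Philosophical Transactions of the Royal Society of London, Series A*, 231, 289–337.

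[8] Ogryczak, W. and A. Ruszczyński (2002): Dual Stochastic Dominance and Related Mean-Risk Models. *SIAM Journal on Optimization*, 13(1), 60–78.

[9] Rockafellar, R.T. and S. Uryasev (2000): Optimization of Conditional Value-at-Risk. *Journal of Risk*, 2, 21–42.

[10] Rockafellar, R.T. and S. Uryasev (2002): Conditional Value-at-Risk for General Loss Distributions. *Journal of Banking & Finance*, 26(7), 1443–1471.

[11] Uryasev, S. and R.T. Rockafellar (1999): *Optimization of Conditional Value-at-Risk.* Research Report #99-4, Center for Applied Optimization, University of Florida.

[12] Valadier, M. (2014): Quantiles as Minimizers. arXiv:1411.2732.
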